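# Sharp Limits on Learning Cross-Correlation from Dependent Count Data Using Convolved Gaussian Processes with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolved Gaussian processes provide a valid cross-covariance for multivariate Poisson regression. We determine how accurately the cross-correlation can be learned in the bivariate model with Gaussian smoothing kernels. The setting is a bounded region of $\mathbb R^p$, with known offsets, designs that fill a cube, and two sample sizes with comparable logarithms. Let $b=\log n/\log\log n$. At every generic hyper-parameter, the local minimax mean squared error has order either $b^{-p/2}$ or $b^{-p}$, and an explicit matrix condition decides which. Generic isotropic kernels always give the slower order. We obtain the exact constant when each response has one latent process that is rougher in every direction, provided these are not both shared processes. We also show that joint modelling reduces the prior-averaged information risk by a fraction of at most $O(1/\log\log n)$.

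## 1 Introduction

Counts of related events are often modelled jointly in order to learn how their spatial patterns are connected. Sofro, Shi and Cao (2017) study dengue fever and malaria in this way. Following Boyle and Frean (2005), they write each latent log-risk as the sum of a shared and an individual convolved Gaussian process (CGP). Their information consistency theorem assumes that the estimated hyper-parameters converge, and their Remark 2 asserts this convergence without a rate. This leaves two questions. How fast can any method learn the cross-correlation? How much can modelling it reduce the information risk?

For one response on a bounded region, the estimability of hyper-parameters depends on the kernel. Some Matérn parameters cannot be estimated consistently (Zhang, 2004), and in a sum of Matérn kernels the roughest term can conceal the others (Chen et al., 2023). Analytic kernels have much stronger identifiability properties (Qaqish and Li, 2025).

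The closest work to ours is Qaqish, Banerjee and Li (2026). For one isotropic squared exponential kernel with Gaussian noise, they prove minimax mean squared errors of order $b^{-p}$ for the variance and $b^{-p-2}$ for the length-scale. The scale $b$, and the idea of passing to Taylor coefficients of the latent process, appear in their paper. Their theorems concern a single kernel and determine the risk up to constants.

For two responses, Velandia et al. (2017) estimate the correlation of a noiselessly observed separable exponential process on an interval. Ashton and Sollich (2012) argue, from approximate learning curves, that multi-task learning is asymptotically useless for smooth separable kernels. Neither analysis covers a CGP, in which three white noises reach two responses through four kernels.

We show that one of these four kernels can be masked by the others. The error for the cross-correlation then has order $b^{-p/2}$, the square root of the single-kernel order. At generic parameters without masking, the order $b^{-p}$ is attainable. In some of these cases our estimator cancels the shared noise between the two responses to exponential accuracy. We also give sharp constants in a range of masked cases, and bound the gain from joint modelling.

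Section 2 defines the model and states the results. Section 3 works through two scenarios, and Section 4 concludes. The proofs are in the Appendix.

## 2 Cross-Correlation in the Multivariate CGP Model

### 2.1 Convolved Gaussian Processes and Masking

Let $\gamma_0,\gamma_1,\gamma_2$ be independent standard white noises on $\mathbb R^p$. For $a=1,2$ put
$$\tau_a=h_{a0}\star\gamma_0+h_{a1}\star\gamma_a,\qquad h_{aj}(x)=v_{aj}\exp(-x^TA_{aj}x/2).$$
The hyper-parameter $\theta=(v_{aj},A_{aj})$ ranges over the open set $\Theta$ where $v_{aj}\ne0$ and $A_{aj}\succ0$. The covariance function is $k(d)=\int e^{i\omega^Td}F(\omega)\,d\omega$, where
$$F=\begin{pmatrix}\varphi_{10}^2+\varphi_{11}^2&\varphi_{10}\varphi_{20}\\ \varphi_{10}\varphi_{20}&\varphi_{20}^2+\varphi_{21}^2\end{pmatrix},\qquad \varphi_{aj}(\omega)=\frac{v_{aj}}{|A_{aj}|^{1/2}}e^{-\omega^TA_{aj}^{-1}\omega/2}.$$
Our target is the cross-correlation $\rho(\theta)=k_{12}(0)/\sqrt{k_{11}(0)k_{22}(0)}$.

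Set $M_a=A_{a1}^{-1}-A_{a0}^{-1}$, so that $\varphi_{a1}^2/\varphi_{a0}^2\propto\exp(-\omega^TM_a\omega)$. We call $\theta$ **generic** if $M_1$, $M_2$ and $M_1-M_2$ are nonsingular. We call it **masked** if, for some $a$,
$$\text{(i) } M_a\prec0,\qquad\text{or}\qquad\text{(ii) } M_a\succ0\ \text{ and }\ M_a\succ M_{3-a}.\tag{1}$$
In case (i), the individual process conceals the shared one at high frequencies. In case (ii), the shared process conceals the individual one, and the other response is too noisy to remove it.

### 2.2 The Model

Given $\tau=(\tau_1,\tau_2)$, the counts are independent, with
$$z_{ai}\sim\text{Poisson}\big(\exp\{u_{ai}+\tau_a(x_{ai})\}\big),\qquad i=1,\dots,n_a.$$
Expectations are over both $\tau$ and the counts. Put $n=n_1+n_2$ and $b=\log n/\log\log n$. We assume the following throughout.

1. The $x_{ai}$ are non-random points of a fixed bounded set. The offsets $u_{ai}$ are known and uniformly bounded.
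2. $\log n_a/\log n\to\kappa_a\in(0,1]$.
3. For each $a$ there is a fixed cube $Q_a$ such that, when it is divided into $\lceil\log^3n\rceil^p$ equal subcubes, the least occupied one contains $n_a^{1-o(1)}$ of the $x_{ai}$.

The third condition holds almost surely for independent draws from a density bounded below on a cube. The observations need not be paired, and $Q_1$ and $Q_2$ may be disjoint.

### 2.3 Estimation

Define the local minimax risk
$$\mathcal R_n(\theta_0,\delta)=\inf_{\hat\rho}\ \sup_{|\theta-\theta_0|\le\delta}E_\theta\{\hat\rho(z)-\rho(\theta)\}^2.$$

**Theorem 1.** *Let $\theta_0\in\Theta$, and let $\delta>0$ be fixed and sufficiently small.*

*(a) If $\theta_0$ is masked, then $\mathcal R_n(\theta_0,\delta)\asymp b^{-p/2}$.*

*(b) If $\theta_0$ is generic and not masked, then $\mathcal R_n(\theta_0,\delta)\asymp b^{-p}$. The whole of $\theta$ can then be estimated with mean squared error $O(b^{-p})$ on this neighbourhood.*

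Suppose next that
$$M_1\text{ and }M_2\text{ are each definite, and are not both positive definite.}\tag{2}$$
Let $A_a^*$ be the larger of $A_{a0}$ and $A_{a1}$ in the Loewner order. Define
$$\mathcal E_a=\{x:x^TA_a^*x\le2\kappa_a\},\quad R_{12}=\mathcal E_1\cap\mathcal E_2,\quad R_1=\mathcal E_1\setminus\mathcal E_2,\quad R_2=\mathcal E_2\setminus\mathcal E_1.$$
For an index set $J\in\{1,2,12\}$, let $F_J$ be the corresponding principal submatrix of $F$. Let a dot denote differentiation in a direction $\dot\theta$, and put
$$\mathcal I(\dot\theta)=\sum_J\frac{|R_J|}{2(2\pi)^p}\int\operatorname{tr}\{(F_J^{-1}\dot F_J)^2\}\,d\omega\in[0,\infty],\qquad \sigma^2(\theta)=\sup_{\dot\theta\ne0}\frac{\dot\rho^{\,2}}{\mathcal I(\dot\theta)}.$$
Here $|R_J|$ is the volume, and regions of zero volume are omitted.

**Theorem 2.** *If $\theta_0$ satisfies (2), then $0<\sigma^2(\theta_0)<\infty$ and*
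$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}b^{p/2}\mathcal R_n(\theta_0,\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}b^{p/2}\mathcal R_n(\theta_0,\delta)=\sigma^2(\theta_0).$$

**Remark 1.** The quantity $b^{p/2}\mathcal I$ is the Whittle (1953) information for observing each $\tau_a$ exactly on $\sqrt b\,\mathcal E_a$. It does not depend on the offsets, or on the size and position of the sampled regions. All the lower bounds remain valid when $u_{ai}=U_{ai}^T\beta_a$ with $\beta_a$ unknown.

### 2.4 Information Risk

Sofro, Shi and Cao assess a predictive distribution $q$ by the Kullback–Leibler divergence $D[p(\cdot\mid\tau),q]$ at a fixed $\tau$. We average this divergence over the CGP, with $\theta$ known.

Let $r_n$ be the minimum of this average over all $q$. It is attained by their joint predictive distribution. Let $r_n^{\rm ind}$ be the minimum over products $q_1(z_1)q_2(z_2)$. In terms of mutual information,
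$$r_n=\operatorname{MI}(z;\tau),\qquad r_n^{\rm ind}-r_n=\operatorname{MI}(z_1;z_2).$$

**Theorem 3.** *(a) For every $\theta\in\Theta$ there are $c,C>0$ such that, for large $n$,*
$$r_n\ge c\,b^p\log n,\qquad r_n^{\rm ind}-r_n\le C\,b^{p+1}.$$
*Hence $r_n^{\rm ind}/r_n=1+O(1/\log\log n)$.*

*(b) The order $b^{p+1}$ is attained if $v_{1j}=v_{2j}$ and $A_{1j}=A_{2j}=s_jI$ for $j=0,1$, with $s_0>s_1$.*

*(c) Under (2),*
$$\frac{r_n^{\rm ind}-r_n}{b^{p/2}}\longrightarrow-\frac{|R_{12}|}{2(2\pi)^p}\int\log\Big(1-\frac{F_{12}^2}{F_{11}F_{22}}\Big)d\omega.$$

## 3 Examples

### 3.1 Scenario 1: Isotropic Kernels

If all four kernels are isotropic, then $M_1$ and $M_2$ are scalar matrices, and every generic parameter is masked. This includes every generic model with $p=1$.

Take $p=2$, $n_1=n_2$, $v_{aj}=v_j$ and $A_{aj}=s_jI$ with $s_1>s_0$. Then (2) holds. By Theorem 2, halving the optimal root mean squared error asymptotically requires replacing $n$ by $n^{4+o(1)}$.

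Put $\lambda=(v_0s_1/(v_1s_0))^2$ and $L(\lambda)=\int_0^\infty\log(1+\lambda e^{-t})\,dt$. Theorem 3 gives
$$r_n^{\rm ind}-r_n\sim\frac{2L(\lambda)-L(2\lambda)}{4(s_1/s_0-1)}\;b,$$
while $r_n$ is at least of order $b^2\log n$.

### 3.2 Scenario 2: Anisotropic Kernels

Take $p=2$, $A_{10}=A_{20}=I$, $A_{11}=\operatorname{diag}(1/2,1/3)$ and $A_{21}=\operatorname{diag}(1/3,1/2)$. Then $M_1=\operatorname{diag}(1,2)$ and $M_2=\operatorname{diag}(2,1)$, so the parameter is generic and not masked.

From $z_1$ alone, the local minimax risk for $v_{11}$ is at least of order $b^{-1}$ (Remark 2). From both responses it is $O(b^{-2})$, although the law of $z_2$ does not involve $v_{11}$. Joint modelling therefore improves the rate for a parameter that belongs to one response.

If we change $A_{21}$ to $I/4$, then $M_2\succ M_1\succ0$. The parameter is now masked, and the risk for $\rho$ rises from order $b^{-2}$ to order $b^{-1}$.

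## 4 Conclusions

Under the conditions of Section 2.2, we have found the minimax order for the cross-correlation at every generic hyper-parameter, and the exact constant under (2). The lower bounds apply to every estimator, including empirical Bayes with an exact or an approximate likelihood.

The upper bounds use known offsets and estimators constructed for a given neighbourhood. We do not show that the Laplace-based estimator attains them. We also leave open the constant outside (2), and the order at parameters that are neither generic nor masked.

## Appendix: Proofs of the Theorems

Throughout, $\theta$ ranges over a compact subset of $\Theta$ and $n$ is large. The positive constants $c,C$ may change from line to line, but do not depend on $\theta$ or $n$. We use $C^b=n^{o(1)}$, and $m!=n^{t+o(1)}$ when $m/b\to t$. The norm $\|\cdot\|$ is that of $L^2(d\omega)$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. A function of $\omega$ also denotes multiplication by that function.

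For a multi-index $\alpha$, put $Y_{a\alpha}=\partial^\alpha\tau_a(0)/\sqrt{\alpha!}$. For polynomials $q_a=\sum_\alpha\zeta_{a\alpha}(i\omega)^\alpha/\sqrt{\alpha!}$, the spectral representation gives
$$E\Big|\sum_{a,\alpha}\zeta_{a\alpha}Y_{a\alpha}\Big|^2=\int q^*Fq=\|\varphi_{10}q_1+\varphi_{20}q_2\|^2+\|\varphi_{11}q_1\|^2+\|\varphi_{21}q_2\|^2.\tag{3}$$

Given $A\succ0$, let $e_0\propto\exp(-\omega^TA^{-1}\omega/2)$ have norm one, and put $e_x=e^{i\omega^Tx}e_0$. Let $P=P_{A,m}$ be the orthogonal projection onto $\{qe_0:\deg q\le m\}$. The first lemma collects standard facts about Hermite functions.

**Lemma 1.** *(a) If $q=\sum_{|\alpha|\le m}\zeta_\alpha(i\omega)^\alpha/\sqrt{\alpha!}$, then $C^{-m-1}|\zeta|^2\le\|qe_0\|^2\le C^{m+1}|\zeta|^2$. The covariance matrix of $(Y_{a\alpha})_{a,|\alpha|\le m}$ has eigenvalues in $[C^{-m-1},C^{m+1}]$.*

*(b) $\|Pe_x\|^2=\Pr\{\text{Poisson}(x^TAx/2)\le m\}$.*

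*(c) $\|Pg\|_{HS}^2\le C(m+1)^{p/2}\|g\|^2$.*

*Proof.* (a) By comparison with isotropic weights and rescaling, it suffices to treat the standard Gaussian weight. The map $e^{-\Delta/2}$ sends $\omega^\alpha/\sqrt{\alpha!}$ to the orthonormal Hermite polynomials. In the coefficient norm $|\zeta|$, each partial derivative has norm at most $\sqrt m$. Hence $e^{\pm\Delta/2}$ have norm at most $e^{pm/2}$. The eigenvalue bound follows from (3) and $ce^{-C|\omega|^2}I\preceq F\preceq Ce^{-c|\omega|^2}I$.

For (b) and (c), change variables so that $A=I$. The Hermite coefficients of $e_x$ have squared moduli $e^{-|x|^2/2}\prod_j(x_j^2/2)^{\alpha_j}/\alpha_j!$, which gives (b).

For the orthonormal Hermite functions $H_\alpha$, Mehler's formula gives $\sum_\alpha t^{|\alpha|}H_\alpha(\omega)^2\le\{\pi(1-t^2)\}^{-p/2}$. Taking $t=m/(m+1)$ bounds the diagonal of the kernel of $P$ by $C(m+1)^{p/2}$. This gives (c). ∎

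Fix $\varepsilon\in(0,1)$. Put $m_a^\pm=\lfloor(1\pm\varepsilon)\kappa_ab\rfloor$, $Y_a^\pm=(Y_{a\alpha})_{|\alpha|\le m_a^\pm}$ and $Y^\pm=(Y_1^\pm,Y_2^\pm)$. Let $T_m$ denote the Taylor polynomial of degree $m$ at zero.

**Lemma 2.** *(a) $E\,D[p(z_a\mid\tau_a),p(z_a\mid T_{m_a^+}\tau_a)]\le n^{-c}$.*

*(b) There is a function $\hat Y_a$ of $z_a$ with $E|\hat Y_a-Y_a^-|^2\le n^{-c}$.*

*Proof.* Choose $r$ so that $[-r,r]^p$ contains the design and $Q_a$. Put $H=\sum_\alpha|Y_{a\alpha}|(er)^{|\alpha|}/\sqrt{\alpha!}$. Lemma 1(a), the bound $\alpha!\ge|\alpha|!/p^{|\alpha|}$ and Minkowski's inequality give, for $k\ge1$,
$$(EH^k)^{1/k}\le C\sqrt k,\qquad \Big(E\sup_{[-r,r]^p}|\tau_a-T_m\tau_a|^k\Big)^{1/k}\le\frac{\sqrt k\,C^{m+1}}{\sqrt{m!}}.\tag{4}$$
In particular, $H$ is sub-Gaussian.

(a) Poisson laws with log-means $s$ and $s'$ have divergence at most $e^{\max(s,s')}(s-s')^2/2$. By (4) and Cauchy–Schwarz, the expectation in (a) is at most $n_aC^b/m_a^+!=n^{-\varepsilon\kappa_a+o(1)}$.

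(b) Let $\lambda=e^{\tau_a}$ and $M=\lceil\log n\rceil$. For $x\in[-r,r]^p$, the function $t\mapsto\lambda(tx)$ is analytic and bounded by $e^H$ on $|t|\le e$. Cauchy's estimate gives $|\lambda-T_M\lambda|\le e^H/n$.

Fit a polynomial $\hat\lambda$ of degree $M$ by least squares to the values $z_{ai}e^{-u_{ai}}$ with $x_{ai}\in Q_a$. Given $\tau$, these values are independent, with means $\lambda(x_{ai})$ and variances at most $Ce^H$. The polynomial space has dimension $n^{o(1)}$, so
$$E\Big[\sum_{x_{ai}\in Q_a}(\hat\lambda-T_M\lambda)^2(x_{ai})\,\Big|\,\tau\Big]\le e^{2H}n^{o(1)}.$$

By Markov's polynomial inequality, a polynomial $q$ of degree $M$ varies by at most $CM^2(\log n)^{-3}\sup_{Q_a}|q|$ on a subcube. Thus $|q|\ge\frac12\sup_{Q_a}|q|$ throughout some subcube. The design condition now gives $E\sup_{Q_a}|\hat\lambda-\lambda|^2\le n_a^{-1+o(1)}$.

Put $K=(\log n)^{2/3}$ and $\bar\tau=\log\max(\hat\lambda,e^{-K})$. Then $|\bar\tau-\tau_a|\le e^K|\hat\lambda-\lambda|+(H-K)_+$. Hence $E\sup_{Q_a}|\bar\tau-\tau_a|^2\le n_a^{-1+o(1)}$.

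Project $\bar\tau$ in $L^2(Q_a)$ onto polynomials of degree $\lceil2b\rceil$. By (4), its mean squared distance from $T_{\lceil2b\rceil}\tau_a$ is at most $n_a^{-1+o(1)}$. The orthonormal Legendre polynomials of these degrees have monomial coefficients at most $C^b$. We have therefore estimated each Taylor coefficient with mean squared error at most $n_a^{-1+o(1)}$. Multiplying by $\sqrt{\alpha!}\le\sqrt{m_a^-!}$ and summing gives $E|\hat Y_a-Y_a^-|^2\le n_a^{-\varepsilon+o(1)}$. ∎

The next lemma is a stochastic form of stable extrapolation of entire functions; compare Batenkov, Demanet and Mhaskar (2019).

**Lemma 3.** *Suppose that $F_{aa}\le C\exp(-\omega^TA^{-1}\omega)$ on the parameter set. Let $\Omega$ be a compact subset of $\{x:x^TAx<2\kappa_a\}$. There is an estimator with*
$$\sup_{x\in\sqrt b\,\Omega}E\{\hat\tau_a(x)-\tau_a(x)\}^2\le Ce^{-cb}.$$

*Proof.* Choose $\varepsilon$ so that $x^TAx<2(1-\varepsilon)\kappa_a$ on $\Omega$. Write $P_{A,m_a^-}e_x=q_xe_0$, and let $\zeta(x)$ be the coefficients of $q_x$. Lemma 1(b) and the Poisson Chernoff bound give
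$$E|\tau_a(x)-\zeta(x)^TY_a^-|^2=\int|e^{i\omega^Tx}-q_x|^2F_{aa}\le Ce^{-cb}.$$
Take $\hat\tau_a(x)=\operatorname{Re}\zeta(x)^T\hat Y_a$. Since $|\zeta(x)|\le C^b$, the additional mean squared error is at most $C^bn^{-c}$. ∎

We use Lemma 3 as follows. Suppose a $[-1,1]$-valued estimator is a fixed Lipschitz function of finitely many averages of products $\tau_a(x)\tau_{a'}(x')$, with all arguments in the ranges of Lemma 3. By Cauchy–Schwarz, replacing $\tau$ by $\hat\tau$ changes its mean squared error by $O(e^{-cb})$.

The last lemma is a Szegő-type limit theorem for two different Hermite projections.

**Lemma 4.** *Let $P=P_1\oplus P_2$, where $P_a=P_{A_a^*,m_a}$ and $m_a/b\to t\kappa_a$ with $t>0$. Let $\Phi,\Psi$ be real symmetric $2\times2$ matrix functions with entries in $L^2\cap L^\infty$, and suppose $I+\Phi\succeq c_0I$ with $0<c_0\le1$. Then*
$$b^{-p/2}\operatorname{tr}\big[\{(I+P\Phi P)^{-1}P\Psi P\}^2\big]\to t^{p/2}\sum_J\frac{|R_J|}{(2\pi)^p}\int\operatorname{tr}\big[\{(I+\Phi_J)^{-1}\Psi_J\}^2\big]d\omega.$$
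*The left side is at most $Cc_0^{-2}\|\Psi\|^2$.*

*Proof.* Replacing $b$ by $tb$, we may take $t=1$. For a bounded measurable set $R$, let $\chi_R$ be the projection with kernel $(2\pi)^{-p}\int_{\sqrt bR}e^{i(\omega-\omega')^Tx}dx$. Write $X\approx X'$ if $\|X-X'\|_{HS}=o(b^{p/4})$. We claim that, for $g\in L^2\cap L^\infty$,
$$\|\chi_Rg\|_{HS}^2=\frac{b^{p/2}|R|}{(2\pi)^p}\|g\|^2,\qquad\chi_Rg\approx g\chi_R,\qquad P_ag\approx\chi_{\mathcal E_a}g.\tag{5}$$

The first statement is immediate from the kernel. After a Fourier transform, $g$ becomes convolution with some $\check g\in L^2$. The commutator then has squared norm $b^{p/2}\int|\check g(y)|^2\,|R\triangle(R+y/\sqrt b)|\,dy$. Dominated convergence gives the second statement.

For the third, put $X=P_a-\chi_{\mathcal E_a}$. We have $\|Xg\|_{HS}\le Cb^{p/4}\|g\|$, and functions bounded by a multiple of $e_0$ are dense in $L^2$. It therefore suffices to take $g=e_0$. In that case
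$$b^{-p/2}\|Xg\|_{HS}^2=(2\pi)^{-p}\int\|Xe_{\sqrt b\,y}\|^2dy.$$
Now $\|\chi_{\mathcal E_a}e_x\|^2$ is the probability that $x$ plus a fixed centred Gaussian vector lies in $\sqrt b\,\mathcal E_a$, and $\|P_ae_x\|^2$ is given by Lemma 1(b). At $x=\sqrt b\,y$, both tend to one for $y$ inside $\mathcal E_a$ and to zero outside. Chernoff bounds dominate both by $Ce^{-c|y|^2}$. The integral therefore tends to zero, which proves (5).

Pad matrices indexed by $J$ with zeros, and put $\operatorname{Op}(G)=\sum_J\chi_{R_J}G_J$. By (5) and its adjoint, $P_agP_{a'}\approx\chi_{\mathcal E_a\cap\mathcal E_{a'}}g$. Hence $P\Phi P\approx\operatorname{Op}((\Phi_J)_J)$, and likewise for $\Psi$. Since the regions are disjoint, $\operatorname{Op}(G)\operatorname{Op}(G')\approx\operatorname{Op}((G_JG_J')_J)$ for entries in $L^2\cap L^\infty$.

Take $G_J=(I+\Phi_J)^{-1}\Psi_J$. Then $(I+P\Phi P)\operatorname{Op}(G)\approx P\Psi P$. As $I+P\Phi P\succeq c_0I$, it follows that $(I+P\Phi P)^{-1}P\Psi P\approx\operatorname{Op}(G)$. Both sides have Hilbert–Schmidt norm $O(b^{p/4})$. By (5), the required trace is thus $\sum_J\operatorname{tr}(G_J\chi_{R_J}G_J)+o(b^{p/2})$, which gives the limit. The uniform bound follows from Lemma 1(c). ∎

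### Proof of Theorem 1

**Lower bounds.** We may restrict attention to estimators in $[-1,1]$. By Lemma 2(a) and Pinsker's inequality, the counts can be simulated from $Y^+$, without knowing $\theta$, to within total variation $n^{-c}$. This changes the risk by at most $4n^{-c}$.

Let $\theta_t$ be a smooth path in the $\delta$-ball, and let $i_n(t)$ be the Fisher information of $Y^+$. Let $\varpi$ be a smooth compactly supported density with finite Fisher information $i(\varpi)$. The van Trees inequality (Gill and Levit, 1995) gives
$$\mathcal R_n(\theta_0,\delta)\ge\frac{\{\int\partial_t\rho(\theta_t)\,\varpi(t)\,dt\}^2}{\int i_n(t)\varpi(t)\,dt+i(\varpi)}-4n^{-c}.\tag{6}$$

Let the path multiply $\varphi=\varphi_{10}$ or $\varphi=\varphi_{11}$ by $e^t$. In either case $|\partial_t\log|\rho||=\int\varphi_{11}^2/\int F_{11}>0$, so the numerator in (6) is positive.

Give the pairs of polynomials of degrees at most $(m_1^+,m_2^+)$ the norm (3). Define $Xq=\varphi q_1$. Define $Zq=\varphi_{10}q_1+\varphi_{20}q_2$ if $\varphi=\varphi_{10}$, and $Z=X$ otherwise. Then $Z$ is a contraction into $L^2$, and the derivative of the form (3) is $X^*Z+Z^*X$. Therefore
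$$i_n(t)=\tfrac12\|X^*Z+Z^*X\|_{HS}^2\le2\|X\|_{HS}^2.$$
For $\varphi=\varphi_{11}$, the map $X$ is a contraction on a space of dimension $O(b^p)$. This proves $\mathcal R_n\ge cb^{-p}$ at every $\theta_0$.

Suppose now that (1) holds, say with $a=1$. We find $\varphi$ and a Gaussian function $e_0$ such that
$$F\succeq c\,e_0^2\operatorname{diag}(1,0),\qquad\varphi/e_0\in L^2.\tag{7}$$
In case (i), take $\varphi=\varphi_{10}$ and $e_0\propto\varphi_{11}$. In case (ii), the Schur complement satisfies, for small $\eta>0$,
$$F_{11}-\frac{F_{12}^2}{F_{22}}\ge\frac{\varphi_{10}^2\varphi_{21}^2}{\varphi_{20}^2+\varphi_{21}^2}\ge c\,\varphi_{11}^2\min\big(e^{\omega^TM_1\omega},e^{\omega^T(M_1-M_2)\omega}\big)\ge c\,\varphi_{11}^2e^{\eta|\omega|^2}.$$
So we take $\varphi=\varphi_{11}$ and $e_0\propto\varphi_{11}e^{\eta|\omega|^2/2}$.

By (7), $X$ is the bounded map $q\mapsto q_1e_0$ followed by $(\varphi/e_0)P$. Lemma 1(c) gives $i_n(t)\le Cb^{p/2}$, and (6) gives $\mathcal R_n\ge cb^{-p/2}$.

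**Upper bound in (a).** Choose $r>0$ so that Lemma 3 applies to both responses on $|x|\le2r\sqrt b$. The average of $\tau_a(x)\tau_{a'}(x)$ over this ball has mean $k_{aa'}(0)$ and variance $O(b^{-p/2})$. On a compact parameter set, $\rho$ is a Lipschitz function of these three means. Extend it to a $[-1,1]$-valued Lipschitz function on $\mathbb R^3$, apply it to the averages, and replace $\tau$ by $\hat\tau$.

**Upper bound in (b).** Let $U$ be a small closed ball around $\theta_0$, on which the signs of the $v_{aj}$ are fixed. We estimate each $\varphi_{aj}$ separately. An event is called negligible if its probability is $O(e^{-cb})$ uniformly on $U$. Our estimates are confined to a compact set, so such events do not affect the rate.

*Step 1: filtered fields.* For a large constant $s$, put
$$G_w(\omega)=e^{-s|\omega-w|^2/2}+e^{-s|\omega+w|^2/2}.$$
Let $\hat\gamma_j$ be the spectral white noises, so that $\tau_a(x)=\int e^{i\omega^Tx}(\varphi_{a0}\,d\hat\gamma_0+\varphi_{a1}\,d\hat\gamma_a)$. For real even $\psi$, define the real Gaussian variable
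$$V_j[\psi](x,w)=\int e^{i\omega^Tx}G_w\psi\,d\hat\gamma_j.$$
If $\psi=\pm\exp(\ell-\omega^TB\omega/2)$ with $(\ell,B)$ in a fixed bounded set, its variance is
$$\sigma_\psi(w)^2=\frac{2\pi^{p/2}e^{2\ell}}{|sI+B|^{1/2}}\big(e^{-w^TB_sw}+e^{-s|w|^2}\big),\qquad B_s=B(I+B/s)^{-1}.\tag{8}$$

Say that $\psi'$ is *weaker* than $\psi$ along a unit vector $u$ if $u^T(B'-B)u>0$ at $\theta_0$. Since $B_s\to B$ as $s\to\infty$, we can choose $s$, $U$ and a closed ball $\Gamma\not\ni0$ around $u$ such that
$$\sigma_{\psi'}(w)\le Ce^{-c|w|^2}\sigma_\psi(w)\quad\text{on the cone over }\Gamma.\tag{9}$$
We work on the grids
$$\mathcal G(t)=\{(x,w)\in\mathbb Z^p\times\mathbb Z^p:|x|\le r\sqrt b,\ w\in t\sqrt b\,\Gamma\},$$
each of which has order $b^p$ points.

Let $f$ have the same form as $\psi$, and let $\tau_a[f](x,w)$ be $\tau_a$ filtered by the Fourier multiplier $G_wf$. The convolution kernel is bounded by $Ce^{C|w|^2-c|y|^2}$. Compute this convolution with $\tau_a$ replaced by $\hat\tau_a$ on the ball of radius $2r\sqrt b$, and by zero outside it. For $|x|\le r\sqrt b$ the error is at most $Ce^{C|w|^2}\Xi$, where
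$$\Xi=\int_{|y|\le2r\sqrt b}|\hat\tau_a-\tau_a|+\int_{|y|>2r\sqrt b}e^{-c|y|^2}|\tau_a|,\qquad E\,\Xi\le Ce^{-cb}.$$
Also $\sigma_\psi(w)\ge ce^{-C|w|^2}$. Hence there are $t_0,c_1>0$ such that, outside a negligible event, all computation errors on $\mathcal G(t)$ with $t\le t_0$ are at most $e^{-c_1b}\sigma_\psi(w)$. This holds simultaneously for all $f$ and $\psi$ in the bounded family.

*Step 2: estimating one kernel.* Let $\psi$ be one of the $\varphi_{aj}$, and let $V$ be its filtered field. Suppose that, outside a negligible event, we can compute $V$ on some $\mathcal G(t)$ with error at most $e^{-cb}\sigma_\psi(w)$. We show that $(\ell,B)$ can then be estimated with mean squared error $O(b^{-p})$. The method is a log-periodogram regression, in the spirit of Geweke and Porter-Hudak (1983).

Regress $\log V^2$ on $1$ and the monomials $w_iw_k/b$, $i\le k$. The normalized design matrix converges to a positive definite limit. We have $E\log V^2=\log\sigma_\psi(w)^2+E\log\chi_1^2$, so by (8) the regression is correctly specified up to $O(e^{-cb})$.

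The function $G_w\psi$ is a sum of two Gaussian bumps centred at $\pm(I+B/s)^{-1}w$. Consequently, the correlation of $V(x,w)$ and $V(x',w')$ is at most
$$Ce^{-c|x-x'|^2}\big(e^{-c|w-w'|^2}+e^{-c|w+w'|^2}\big)$$
in absolute value. Gebelein's (1941) inequality bounds the correlation of square-integrable functions of two jointly Gaussian variables by their absolute correlation. The covariances of the logarithms are therefore summable, and the regression coefficients have mean squared error $O(b^{-p})$. By (8), $(\ell,B)$ is a Lipschitz function of these coefficients on the parameter set, uniformly in $n$.

Finally, $|V|\ge e^{-cb/2}\sigma_\psi(w)$ on the whole grid outside a negligible event. Using the computed values then changes each logarithm by $O(e^{-cb/2})$.

*Step 3: kernels visible in one response.* We have $\tau_a[1]=V_0[\varphi_{a0}]+V_a[\varphi_{a1}]$. Since $\theta_0$ is generic and not masked, $M_a$ has a positive eigenvalue. Along its eigenvector, $\varphi_{a1}$ is weaker than $\varphi_{a0}$. By (9) and a Gaussian tail bound, Step 2 estimates $\varphi_{a0}$. If $M_a$ also has a negative eigenvalue, it estimates $\varphi_{a1}$ in the same way.

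*Step 4: cancelling the shared noise.* It remains to estimate $\varphi_{a1}$ when $M_a\succ0$. Take $a=1$. Since $\theta_0$ is generic and not masked, there is a unit vector $u$ with $u^TM_2u>u^TM_1u>0$.

Put $f=\varphi_{10}/\varphi_{20}$, and let $f'$ be the same ratio at another point of $U$. Consider the residual
$$\tau_1[1]-\tau_2[f']=V_1[\varphi_{11}]-V_2[f'\varphi_{21}]+V_0[(1-f'/f)\varphi_{10}].\tag{10}$$
The matrices $B$ of $\varphi_{10}$, $\varphi_{11}$ and $f\varphi_{21}$ are $A_{10}^{-1}$, $A_{10}^{-1}+M_1$ and $A_{10}^{-1}+M_2$. Thus, along $u$, $f'\varphi_{21}$ is weaker than $\varphi_{11}$, which is weaker than $\varphi_{10}$.

Let $d(f,f')$ be the distance between the coefficients of the quadratic polynomials $\log|f|$ and $\log|f'|$. For small $d=d(f,f')$ we have $|1-f'/f|\le Cd\,e^{|\omega|^2}$. The last term of (10) therefore has standard deviation at most
$$C\,d(f,f')\,e^{C|w|^2}.\tag{11}$$

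Choose $0<\eta<c_1/5$ so that the first two terms of (10) have standard deviation at most $e^{-6\eta b}\sigma_{\varphi_{10}}(w)$ on $\mathcal G(t_0)$. Then shrink $U$ so that, on this grid, $\sigma_{\varphi_{10}}(w)$ is within a factor $e^{\pm\eta b}$ of its value $\sigma_0(w)$ at $\theta_0$.

Take an $e^{-Kb}$-net of the possible $f'$, with at most $e^{Cb}$ points. Accept a net point if its computed residual is at most $e^{-4\eta b}\sigma_0(w)$ in absolute value throughout $\mathcal G(t_0)$. For large $K$, (11) shows that the net point nearest to $f$ is accepted outside a negligible event.

Now suppose that $d(f,f')\ge e^{-\eta b}$. Put $L=(I+A_{10}^{-1}/s)^{-1}$. The polynomial $y\mapsto\log(f'/f)(\sqrt b\,Ly)$ has coefficient norm $d'\ge c\,d(f,f')$. By equivalence of norms, its maximum modulus on $t_0\Gamma$ is at least $cd'$, and its gradient near $t_0\Gamma$ is at most $Cd'$. Hence, for some grid value $w$,
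$$|1-f'/f|\ge ce^{-\eta b}\quad\text{on the cube }Lw+[-\pi,\pi]^p.$$

On this cube $G_w^2\varphi_{10}^2\ge c\,\sigma_{\varphi_{10}}(w)^2$. The spectral density of (10), as a process in $x$, is therefore at least $ce^{-4\eta b}\sigma_0(w)^2$ there. By Parseval's identity, its covariance matrix on the integer points $x$ is at least $ce^{-4\eta b}\sigma_0(w)^2I$.

Outside the negligible event of Step 1, acceptance requires all these residuals to be at most $2e^{-4\eta b}\sigma_0(w)$ in absolute value. Bounding the Gaussian density shows that this has probability at most $(Ce^{-2\eta b})^{cb^{p/2}}$. The union over the net is negligible. Let $\hat f$ be an accepted point, or an arbitrary net point if none is accepted. Then $d(f,\hat f)<e^{-\eta b}$ outside a negligible event.

Finally, pass to $\mathcal G(t)$ with $t\le t_0$ a sufficiently small constant. For every net point with $d(f,f')<e^{-\eta b}$, (9) and (11) bound the standard deviations of the last two terms of (10) by $e^{-cb}\sigma_{\varphi_{11}}(w)$. Each term exceeds $e^{-cb/2}\sigma_{\varphi_{11}}(w)$ in absolute value with probability at most $2\exp(-e^{cb}/2)$. A union bound over the net and the grid covers the data-dependent choice $\hat f$.

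The computed residual at $\hat f$ thus approximates $V_1[\varphi_{11}]$ as Step 2 requires. All of $\theta$, and hence $\rho$, is estimated with mean squared error $O(b^{-p})$. ∎

### Proof of Theorem 2

Let $\varphi_a^*$ be the one of $\varphi_{a0},\varphi_{a1}$ whose matrix is $A_a^*$. Put
$$D_*=\operatorname{diag}(|\varphi_1^*|,|\varphi_2^*|),\qquad\Phi=D_*^{-1}FD_*^{-1}-I.$$
Under (2), every entry of $\Phi$ has Gaussian decay. For the off-diagonal entry this uses that some $M_a\prec0$. Since $F$ is continuous and positive definite, $I+\Phi\succeq cI$. By (3), in a suitable basis the covariance of $Y^\pm$ is $I+P\Phi P$ restricted to the range of $P$.

**Lower bound.** Write $\dot\varphi_{aj}=g_{aj}\varphi_{aj}$. The $g_{aj}$ are polynomials, and $g_{aj}=0$ exactly when $(\dot v_{aj},\dot A_{aj})=0$. The function $\dot F_{aa}/F_{aa}$ differs by a decaying term from twice the polynomial belonging to $\varphi_a^*$. Also $\operatorname{tr}\{(F^{-1}\dot F)^2\}\ge(\dot F_{aa}/F_{aa})^2$.

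It follows that $\mathcal I(\dot\theta)<\infty$ only if $\dot\theta$ leaves both $\varphi_a^*$ fixed. Conversely, for such directions $\dot\Phi$ has Gaussian decay, so $\mathcal I(\dot\theta)<\infty$. The same representation shows that $\dot F=0$ only if $\dot\theta=0$. Thus $\mathcal I$ is positive definite on the subspace where it is finite, and $\sigma^2<\infty$. For an $a$ with $M_a\prec0$, varying $v_{a0}$ changes $\rho$, so $\sigma^2>0$.

Take $\theta_t=\theta_0+t\dot\theta$ with $\mathcal I(\dot\theta)<\infty$. Along this path $D_*$ is fixed. Lemma 4 with $\Psi=\partial_t\Phi$ gives
$$b^{-p/2}i_n(t)\to(1+\varepsilon)^{p/2}\mathcal I_{\theta_t}(\dot\theta),$$
boundedly for small $t$. The limit is continuous in $t$. In (6), let $n\to\infty$, then shrink the support of $\varpi$ to zero, and let $\varepsilon\to0$. Maximizing over $\dot\theta$ gives $\liminf b^{p/2}\mathcal R_n\ge\sigma^2(\theta_0)$.

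**Upper bound.** Fix $\eta\in(0,1)$. Choose compact sets $R_J'\subset R_J$, lying in the interior of $\mathcal E_a$ for $a\in J$, with $|R_J'|\ge(1-\eta)|R_J|$. For small $\delta$, Lemma 3 applies to neighbourhoods of these sets, with $A$ slightly larger than $A_a^*$.

Take finitely many real symmetric matrices $\Lambda_{J,d}=\Lambda_{J,-d}$, indexed by lags $d$. Put $W_J(\omega)=\sum_d\Lambda_{J,d}\cos(\omega^Td)$ and
$$S_W=\sum_J\frac1{|\sqrt b\,R_J'|}\int_{\sqrt b\,R_J'}\sum_d\tau_J(x)^T\Lambda_{J,d}\,\tau_J(x+d)\,dx.$$
The mean of $S_W$ is $\mu_W(\theta)=\sum_J\int\operatorname{tr}(W_JF_J)$. The covariances of the integrands have Gaussian decay, and the regions are disjoint. Isserlis' formula, dominated convergence and Parseval's identity give, uniformly near $\theta_0$,
$$b^{p/2}\operatorname{Var}_\theta S_W\to\mathcal V_\theta(W)=\sum_J\frac{2(2\pi)^p}{|R_J'|}\int\operatorname{tr}\{(W_JF_J)^2\}.$$

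The linear map $W\mapsto\nabla\mu_W(\theta_0)$ is onto, because a direction annihilating its range has $\dot F=0$. Hence
$$\nu(y)=\inf\{\mathcal V_{\theta_0}(W):\nabla\mu_W(\theta_0)=y\}$$
is a finite convex function. It satisfies
$$\sup_y\{2y^T\dot\theta-\nu(y)\}=\sup_W\{2\dot\mu_W-\mathcal V_{\theta_0}(W)\}\ge(1-\eta)\mathcal I(\dot\theta).\tag{12}$$

To verify the inequality, note that every even, continuous, compactly supported $W_J$ is a bounded pointwise limit of cosine polynomials. By dominated convergence, such weights may be included in the supremum. Now take
$$W_J=\frac{|R_J'|}{2(2\pi)^p}F_J^{-1}\dot F_JF_J^{-1}$$
multiplied by even cutoffs increasing to one. Monotone convergence gives (12), including when $\mathcal I(\dot\theta)=\infty$.

A finite convex function equals its biconjugate. So (12) gives $\nu(\nabla\rho)\le\sigma^2/(1-\eta)$. Choose $W$ with $\nabla\mu_W(\theta_0)=\nabla\rho(\theta_0)$ and $\mathcal V_{\theta_0}(W)\le\sigma^2/(1-\eta)+\eta$.

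By surjectivity, we can also choose a vector $S'$ of statistics of the same type whose mean $\mu'(\theta)$ has an invertible derivative at $\theta_0$. The gradient of $\rho-\mu_W$ vanishes at $\theta_0$. On the $\delta$-ball we may therefore write $\rho-\mu_W=H\circ\mu'$, where the Lipschitz constant $l_\delta$ of $H$ tends to zero with $\delta$. Extend $H$ to the whole space with the same constant.

Let $\hat\rho$ be $S_W+H(S')$ truncated to $[-1,1]$. Then
$$\{E_\theta(\hat\rho-\rho)^2\}^{1/2}\le(\operatorname{Var}_\theta S_W)^{1/2}+Cl_\delta b^{-p/4}.$$
Replace $\tau$ by $\hat\tau$. Letting $n\to\infty$, then $\delta\to0$, then $\eta\to0$ completes the proof. ∎

### Proof of Theorem 3

We first show that
$$\operatorname{MI}(Y_1^-;Y_2^-)-o(1)\le\operatorname{MI}(z_1;z_2)\le\operatorname{MI}(Y_1^+;Y_2^+)+o(1).\tag{13}$$
The chain rule and conditional independence give
$$\operatorname{MI}(z_1;z_2)\le\operatorname{MI}(Y_1^+;Y_2^+)+\sum_a\operatorname{MI}(z_a;\tau\mid Y_a^+).$$
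Each term of the sum is at most the divergence in Lemma 2(a). This proves the right inequality.

For the left one, let $\xi=n^{-c}$ be the bound in Lemma 2(b). With independent standard Gaussian vectors $Z_a$, put $X_a=\hat Y_a+\xi^{1/4}Z_a$ and $X_a'=Y_a^-+\xi^{1/4}Z_a$. By convexity, the divergence between their laws satisfies $D[X_a,X_a']\le\xi^{1/2}$.

Let $\mathcal L$ be the logarithm of the ratio of the density of $X'$ to the product of its marginals. Then
$$\operatorname{MI}(z_1;z_2)\ge\operatorname{MI}(X_1;X_2)=E\mathcal L(X)+D[X,X']-\sum_aD[X_a,X_a']\ge E\mathcal L(X)-o(1).$$
By Lemma 1(a), $\mathcal L$ is a constant plus a quadratic form of norm at most $C^b$, and $E|X'|^2\le C^b$. Hence $E\mathcal L(X)=\operatorname{MI}(X_1';X_2')+o(1)$. Adding $\xi^{1/2}I$ changes each relevant log-determinant by at most $C^b\xi^{1/2}=o(1)$. This proves (13).

(a) The vectors $Y^\pm$ have dimension of order $b^p$ and covariance eigenvalues in $[C^{-b},C^b]$. Thus $\operatorname{MI}(Y_1^+;Y_2^+)\le Cb^{p+1}$, and the differential entropy of $Y^-$ is at least $-Cb^{p+1}$. By Lemma 2(b) and the Gaussian maximum entropy bound, its conditional entropy given $z$ is at most $-cb^p\log n$. Hence $r_n\ge\operatorname{MI}(z;Y^-)\ge cb^p\log n$.

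(b) Keep only the derivatives of order at most $m=\min_am_a^-$. Let $K_0$ and $K_1$ be their $N\times N$ covariance matrices for the shared and the individual process. The joint covariance has determinant $|2K_0+K_1|\,|K_1|\le2^N|K_0+K_1|\,|K_1|$. Therefore
$$2\operatorname{MI}(Y_1^-;Y_2^-)\ge\log|K_0|-\log|K_1|-N\log2.$$
By scaling, $(K_0)_{\alpha\alpha'}$ is a fixed constant times $(s_0/s_1)^{(|\alpha|+|\alpha'|)/2}(K_1)_{\alpha\alpha'}$. The right side equals $\log(s_0/s_1)\sum_{|\alpha|\le m}|\alpha|+O(N)$, which has order $b^{p+1}$. Now apply (13).

(c) Let $\Psi$ be the off-diagonal part of $\Phi$. Put $\Phi^{(t)}=\Phi-(1-t)\Psi$ and $\Sigma_t=I+P\Phi^{(t)}P$. By convexity, $I+\Phi^{(t)}\succeq cI$ for $t\in[0,1]$. Since $\operatorname{tr}(\Sigma_0^{-1}P\Psi P)=0$, Taylor's formula gives
$$\operatorname{MI}(Y_1^\pm;Y_2^\pm)=-\frac12\log\frac{|\Sigma_1|}{|\Sigma_0|}=\frac12\int_0^1(1-t)\operatorname{tr}\{(\Sigma_t^{-1}P\Psi P)^2\}\,dt.$$
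Apply Lemma 4 and dominated convergence. Only $J=12$ contributes. The same Taylor formula for the $2\times2$ matrices $I+\Phi^{(t)}(\omega)$ identifies the limit, after division by $b^{p/2}$, as $(1\pm\varepsilon)^{p/2}$ times the constant in (c). Use (13) and let $\varepsilon\to0$. ∎

**Remark 2.** Suppose that only $z_1$ is observed and that $M_1\succ0$. Then $F_{11}\ge\varphi_{10}^2$ and $\varphi_{11}/\varphi_{10}\in L^2$, which is the scalar form of (7). Applying (6) to $v_{11}$ gives the lower bound $cb^{-p/2}$ used in Scenario 2.
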